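\documentclass{llncs}
\usepackage{amsmath,amssymb}

\spnewtheorem{assum}[lemma]{Assumption}{\bfseries}{\itshape}
\spnewtheorem{algo}[lemma]{Algorithm}{\bfseries}{\itshape}
\spnewtheorem{mytheorem}[lemma]{Theorem}{\bfseries}{\itshape}
\spnewtheorem{mycor}[lemma]{Corollary}{\bfseries}{\itshape}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\title{Convergence of Actor-Critic with Adaptive Bases:\\
A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We revisit the convergence theorem of Di Castro and Mannor for actor-critic
learning with an adaptive basis. The theorem is false as stated, so it cannot
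be proved at full strength. Under its hypotheses the actor can converge to the
worst policy, the basis can rotate forever, and the critic can diverge. We
state a corrected theorem, which covers both the temporal-difference and the
Bellman error algorithm, and prove it from two elementary lemmas. The original
conclusion follows under explicit additional hypotheses.
\end{abstract}

\section{Introduction}

An actor-critic (AC) method improves a policy with the help of an approximate
value function, usually a linear combination of basis functions. Di Castro and
Mannor \cite{DM} proposed to learn the basis as well, on a third and slowest
time scale. Their main result \cite[Theorem 10]{DM} concerns the adaptive basis
temporal-difference algorithm (ABTD). It asserts that, with probability one,
\begin{enumerate}
\item[(C1)] the iterates converge to a point;
\item[(C2)] this point locally maximizes the average reward;
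\item[(C3)] this point solves the basis equation $\E[d\,\nabla_s\phi^\top r]=0$.
\end{enumerate}
Their Theorem 11 asserts (C1) and (C2) for the Bellman error algorithm (ABBE),
together with local minimality of $\E[d^2]$.

Both theorems are false. We refute each of (C1)--(C3) with at most four states.
What we prove in their place therefore has weaker conclusions under the
original hypotheses, and needs further hypotheses to reach (C1)--(C3).

The proof sketches in \cite{DM} rest on the multiple time scale theorem of
Leslie and Collins \cite{LC}, the AC theorem of Bhatnagar et al.\ \cite{BSGL}
and, for ABBE, the stability theorem of Borkar and Meyn \cite{BM}. Our proof
uses none of these. One lemma removes the Markov noise. A second, deterministic
lemma handles the projection, and is applied once on each time scale. Stability
comes from an inequality for $\log(1+|r_n|^2)$. The only probabilistic result
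we import is martingale convergence, and both algorithms are treated at once.

We know of no earlier correction or complete analysis of these algorithms, but
several works are close. Prabuchandran et al.\ \cite{PBB} study AC with a
different feature update. Karmakar and Bhatnagar \cite{KB} treat two time
scales with controlled Markov noise, and Singh et al.\ \cite{SBM} obtain rates
in the presence of a polyhedral projection. Both assume bounded iterates.
Mahadevan et al.\ \cite{MCLZ} prove boundedness on two time scales, for a fixed
Markov chain and Lipschitz updates. Here the chain depends on the actor, and
the basis update is quadratic in the critic.

Most of our ingredients are classical. Lemma \ref{lem:noise} is a perturbed
test function argument in the manner of Kushner and Yin \cite{KY}. Lemma
\ref{lem:ode} is the invariance principle of the ODE method \cite{Benaim}, known
for convex constraints \cite{MMM}; we prove it through B\'enilan's inequality
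for integral solutions \cite{Benilan}. Treating slower iterates as vanishing
perturbations is due to Borkar \cite{Borkar}. Positivity of the critic's matrix
goes back to Tsitsiklis and Van Roy \cite{TV99}, and its expression as a
Dirichlet form appears in \cite{Ollivier}. The bias of the actor is analyzed in
\cite{BSGL}, and guarantees along a subsequence appear in \cite{KT}. Our
rotating basis adapts the spiral of \cite{TV97}.

Section \ref{sec:prelim} sets up the model and proves the two lemmas. Section
\ref{sec:main} describes the algorithms and their mean fields, and Section
\ref{sec:analysis} states and proves the corrected theorem. The counterexamples
are in Section \ref{sec:examples}, and Section \ref{sec:discussion} concludes.

\section{Preliminaries}\label{sec:prelim}

Throughout, $|\cdot|$ is the Euclidean norm, $e$ is the all-ones vector, and $C$
is a constant whose value may change from line to line.

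\subsection{The Framework}

The state set $X$ and action set $U$ are finite, the reward is $g(x)$, and the
transition probabilities are $P_u(y|x)$. A policy $\mu_\theta(u|x)$ induces the
matrix $P_\theta(y|x)=\sum_u\mu_\theta(u|x)P_u(y|x)$ and has score
$\psi_\theta(x,u)=\nabla_\theta\log\mu_\theta(u|x)$. The parameter $\theta$ is
kept in a nonempty compact convex set $\Theta$.

\begin{assum}\label{as:policy}
Each $P_\theta$ is irreducible and aperiodic. Both $\psi_\theta$ and
$\nabla_\theta\psi_\theta$ are bounded in norm by a constant $B_\psi$.
\end{assum}

The second sentence is Assumption 1 of \cite{DM}. The first is implicit there,
being a hypothesis of the theorem imported from \cite{BSGL}.

Let $\pi_\theta$ be the stationary law of $P_\theta$. It is a smooth function of
$P_\theta$, hence continuously differentiable and Lipschitz on $\Theta$. Write
$\E_\theta$ for expectation over a transition $(x,u,y)$ with law
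$\pi_\theta(x)\mu_\theta(u|x)P_u(y|x)$. Both $x$ and $y$ have law $\pi_\theta$.
The average reward is $\eta_\theta=\E_\theta[g(x)]$. The value function
$J_\theta$ is defined, up to a constant, by
$(I-P_\theta)J_\theta=g-\eta_\theta e$.

\subsection{Actor-Critic Algorithms}

We need two standard identities: for every function $V$ on $X$,
\begin{equation}\label{eq:pg}
\E_\theta[\psi_\theta V(x)]=0,\qquad
\nabla\eta_\theta=\E_\theta[\psi_\theta J_\theta(y)].
\end{equation}
The first is obtained by differentiating $\sum_u\mu_\theta(u|x)=1$. For the
second, differentiate $\pi^\top P=\pi^\top$ and $\pi^\top e=1$ in a coordinate
of $\theta$. This gives
$\partial\eta=(\partial\pi)^\top g=(\partial\pi)^\top(I-P)J
=\pi^\top(\partial P)J$.

At time $n$ the agent draws $u_n$ from $\mu_{\theta_n}(\cdot|x_n)$ and observes
$\zeta_n=(x_n,u_n,x_{n+1})$. Here $\theta_n\in\Theta$ is measurable with respect
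to $\cF_n=\sigma(x_0,u_0,\dots,x_n)$. Initial parameters are deterministic.
Each $\cF_n$ is finite, so no question of integrability arises.

\subsection{Multiple Time Scales Stochastic Approximation}

The step sizes are those of \cite[Assumption 3]{DM}. They need not be monotone.

\begin{assum}\label{as:steps}
For $i=1,2,3$ the deterministic numbers $\alpha_n^{(i)}>0$ satisfy
$\sum_n\alpha_n^{(i)}=\infty$ and $\sum_n(\alpha_n^{(i)})^2<\infty$. For $i=1,2$
we have $\alpha_n^{(i)}/\alpha_n^{(i+1)}\to0$.
\end{assum}

We use martingale convergence in the following form
\cite[Section 12.13]{Williams}. If $\Delta_n$ is square integrable and
$\cF_{n+1}$-measurable, with $\E[\Delta_n|\cF_n]=0$, then $\sum\Delta_n$
converges a.s.\ on the event $\sum\E[\Delta_n^2|\cF_n]<\infty$.

\begin{lemma}\label{lem:noise}
Suppose Assumption \ref{as:policy} holds. Let $a_n>0$ be deterministic and
square summable, and let $f_n:X\times U\times X\to\R$ be $\cF_n$-measurable. Put
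$\delta_n=|f_{n+1}-f_n|+|\theta_{n+1}-\theta_n|$. Then
\[
\sum_n a_n\bigl(f_n(\zeta_n)-\E_{\theta_n}f_n\bigr)
\]
converges a.s.\ on the event that $(f_n)$ is bounded and
$\sum\delta_n^2<\infty$.
\end{lemma}

\begin{proof}
Let $Q_\theta=P_\theta-e\pi_\theta^\top$. By Assumption \ref{as:policy} and
compactness, the spectra of all $Q_\theta$, $\theta\in\Theta$, lie strictly
inside one circle of radius $\rho<1$. On this circle the resolvent is uniformly
bounded and Lipschitz in $\theta$, so Cauchy's formula gives
\[
|Q_\theta^k|\le C\rho^k,\qquad
|Q_\theta^k-Q_{\theta'}^k|\le C\rho^k|\theta-\theta'|.
\]
Let $\bar f_n(x)=\E_{\theta_n}[f_n|x]-\E_{\theta_n}f_n$, and define the
$\cF_n$-measurable vectors
\[
v_n=\sum_{k\ge0}a_{n+k}Q_{\theta_n}^k\bar f_n,\qquad
v_n'=\sum_{k\ge0}a_{n+1+k}Q_{\theta_n}^k\bar f_n .
\]
Since $\pi_{\theta_n}^\top v_n'=0$, we have $v_n=a_n\bar f_n+P_{\theta_n}v_n'$.
Therefore
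\begin{align*}
a_n\bigl(f_n(\zeta_n)-\E_{\theta_n}f_n\bigr)
={}&\bigl[v_n(x_n)-v_{n+1}(x_{n+1})\bigr]\\
&+(v_{n+1}-v_n')(x_{n+1})+\Delta_n,
\end{align*}
where $\Delta_n$ is $a_nf_n(\zeta_n)+v_n'(x_{n+1})$ minus its conditional mean
given $\cF_n$.

The sequence $b_n=\sum_k\rho^ka_{n+k}$ is square summable, by the triangle
inequality in $\ell^2$. On the stated event, the first term telescopes, and
$v_n=O(b_n)\to0$. The second is $O(b_{n+1}\delta_n)$, which is summable by
Cauchy--Schwarz. The third has conditional variance $O(a_n^2+b_{n+1}^2)$, so its
series converges a.s.\ on that event. \qed
\end{proof}

Let $K$ be compact and convex, with nearest-point projection $H_K$ and normal
cone
\[
\cN_K(z)=\{\nu:\langle\nu,y-z\rangle\le0\text{ for all }y\in K\}.
\]
The map $\cN_K$ has closed graph and equals $\{0\}$ at interior points. A
\emph{complete solution} of
\begin{equation}\label{eq:ode}
\dot p\in h(p)-\cN_K(p)
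\end{equation}
is a Lipschitz path $p:\R\to K$ that satisfies \eqref{eq:ode} almost everywhere.
Put $\nu=h(p)-\dot p$. For almost every $t$, the function
$\tau\mapsto\langle\nu(t),p(\tau)\rangle$ is maximal at $\tau=t$, and so
\begin{equation}\label{eq:orth}
\langle\nu,\dot p\rangle=0 .
\end{equation}
If $K$ is a product, this holds in each factor. In particular, $p$ is constant
in any factor in which $h$ vanishes.

\begin{lemma}\label{lem:ode}
Let $h$ be a continuous vector field on $K$. Let $a_n>0$, with $\sum a_n=\infty$
and $\sum a_n^2<\infty$. Suppose that $z_0\in K$ and
\[
z_{n+1}=H_K(z_n+a_nY_n),\qquad Y_n=h(z_n)+M_n+o(1),
\]
where $(Y_n)$ is bounded and both $\sum a_nM_n$ and
$\sum a_n\langle z_n,M_n\rangle$ converge. Then each limit point of $(z_n)$ lies
on a complete solution of \eqref{eq:ode} that consists of limit points.
\end{lemma}

\begin{proof}
The projection is nonexpansive, so for $y\in K$,
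\[
|z_{n+1}-y|^2\le|z_n-y|^2+2a_n\langle z_n-y,Y_n\rangle+a_n^2|Y_n|^2 .
\]
Put $t_n=\sum_{k<n}a_k$, and $z(t)=z_n$ on $[t_n,t_{n+1})$. Summing gives
\begin{equation}\label{eq:evi}
|z(t')-y|^2\le|z(t)-y|^2
+2\int_t^{t'}\langle z(\tau)-y,h(z(\tau))\rangle\,d\tau+o(1)
\end{equation}
as $t\to\infty$, uniformly for $y\in K$ and bounded $t'-t\ge0$. The choice
$y=z(t)$ yields $|z(t')-z(t)|^2\le C(t'-t)+o(1)$.

Suppose $z_{n_j}\to z^*$. Pass to a subsequence along which $z(t_{n_j}+t)$
converges for every rational $t$. By the last estimate it converges for every
real $t$, to a continuous path $p$ of limit points with $p(0)=z^*$. By dominated
convergence, $p$ satisfies \eqref{eq:evi} with no error term.

Take $y=p(t)$ in that inequality. Then $m=\max_{[t,t']}|p-p(t)|$ satisfies
$m^2\le2m(t'-t)\max|h|$, so $p$ is Lipschitz. At a point of differentiability,
divide the inequality by $t'-t$ and let $t'\downarrow t$. The result is
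$\langle h(p)-\dot p,y-p\rangle\le0$ for all $y\in K$, which is
\eqref{eq:ode}. \qed
\end{proof}

\section{Main Results}\label{sec:main}

We write the two algorithms as one recursion and identify the fields that
govern it.

\subsection{Adaptive Bases}

The critic approximates $J_\theta(x)$ by $\phi(x,s)^\top r$, where
$r\in\R^{K_r}$ and $s$ is kept in a nonempty compact convex set $S$. Let
$\Phi_s$ be the matrix with rows $\phi(x,s)^\top$. The following is
\cite[Assumption 6]{DM}.

\begin{assum}\label{as:basis}
For every $s$, the matrix $\Phi_s$ has full column rank and $e$ is not in its
range. The functions $\phi$ and $\nabla_s\phi$ are bounded and Lipschitz in $s$.
\end{assum}

For $\kappa\in\{0,1\}$, a transition $(x,u,y)$ and parameters $(\eta,r,s)$, put
\[
d=g(x)-\eta+\bigl(\phi(y,s)-\phi(x,s)\bigr)^\top r,\qquad
\chi=\phi(x,s)-\kappa\,\phi(y,s).
\]
A subscript $n$ denotes evaluation at $\zeta_n$ and $(\eta_n,r_n,\theta_n,s_n)$.

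\begin{algo}\label{algo}
ABTD ($\kappa=0$) and ABBE ($\kappa=1$) of \cite{DM}:
\begin{align*}
\eta_{n+1}&=\eta_n+\alpha_n^{(3)}\bigl(g(x_n)-\eta_n\bigr),\\
r_{n+1}&=r_n+\alpha_n^{(3)}d_n\chi_n,\\
\theta_{n+1}&=H_\Theta\bigl(\theta_n+\alpha_n^{(2)}d_n\psi_n\bigr),\\
s_{n+1}&=H_S\bigl(s_n+\alpha_n^{(1)}d_n\nabla_s\chi_n^\top r_n\bigr).
\end{align*}
\end{algo}

In \cite{DM} the projections are described only as maps into open constraint
sets that keep $\theta_n$ and $s_n$ bounded. We use the usual nearest-point
projections onto compact convex sets. The refutation in Section
\ref{sec:rotate} does not depend on this choice.

\subsection{The Mean Fields}

Let $A=\E_\theta[\chi\,(\phi(x,s)-\phi(y,s))^\top]$, so that
$\E_\theta[d\chi]=\E_\theta[(g(x)-\eta)\chi]-Ar$. Put $V=\Phi_sr$. Since $x$ and
$y$ have the same law,
\begin{equation}\label{eq:pos}
r^\top Ar=\frac{1+\kappa}{2}\,\E_\theta\bigl[(V(x)-V(y))^2\bigr]
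\ge\lambda|r|^2
\end{equation}
for some $\lambda>0$ independent of $(\theta,s)\in\Theta\times S$. Indeed, by
irreducibility the expectation vanishes only if $V$ is constant, and then $r=0$
by Assumption \ref{as:basis}. Compactness gives $\lambda$.

The critic's equilibrium
$r^*(\theta,s)=A^{-1}\E_\theta[(g(x)-\eta_\theta)\chi]$ is thus well defined and
continuous. With $\eta=\eta_\theta$ and $r=r^*(\theta,s)$, define
\begin{gather*}
F(\theta,s)=\E_\theta[d\,\psi_\theta],\qquad
G(\theta,s)=\E_\theta[d\,\nabla_s\chi^\top r],\\
\varepsilon(\theta,s)=\min_{c\in\R}\,
\E_\theta\bigl[(J_\theta(y)-\phi(y,s)^\top r-c)^2\bigr]^{1/2}.
\end{gather*}
By \eqref{eq:pg} and Cauchy--Schwarz,
\begin{equation}\label{eq:bias}
F=\E_\theta[\psi_\theta\,\phi(y,s)^\top r^*],\qquad
|F-\nabla\eta_\theta|\le B_\psi\,\varepsilon .
\end{equation}

The next assumption is used only in the last part of the theorem and in its
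corollary.

\begin{assum}\label{as:ode}
(a) For each $s\in S$, the inclusion
$\dot\theta\in F(\theta,s)-\cN_\Theta(\theta)$ has exactly one complete
solution, a constant $\xi(s)$.

(b) The inclusion $\dot s\in G(\xi(s),s)-\cN_S(s)$ has exactly one complete
solution, a constant $s^*$.
\end{assum}

Each condition holds if an equilibrium attracts all solutions, uniformly in the
starting point. This is our form of requirement 4 in \cite[Assumption 4]{DM}.
That requirement is treated there as a consequence of the other assumptions;
Section \ref{sec:rotate} shows that it is not.

\section{Analysis}\label{sec:analysis}

\subsection{Convergence of ABTD and ABBE}

Let $\cB$ be the event $\sup_n|r_n|<\infty$. Outside $\cB$ the iterates cannot
converge.

\begin{mytheorem}\label{thm}
Run Algorithm \ref{algo} under Assumptions \ref{as:policy}, \ref{as:steps} and
\ref{as:basis}. If $n\alpha_n^{(3)}\to0$, then $\cB$ has probability one. With
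or without this condition, the following hold a.s.\ on $\cB$.
\begin{enumerate}
\item[(i)] $\eta_n-\eta_{\theta_n}\to0$ and $r_n-r^*(\theta_n,s_n)\to0$.
\item[(ii)] Some limit point $(\theta,s)$ of $(\theta_n,s_n)$ satisfies
\[
\dist\bigl(\nabla\eta_\theta,\cN_\Theta(\theta)\bigr)
\le B_\psi\,\varepsilon(\theta,s).
\]
\item[(iii)] If $(\theta_n,s_n)\to(\theta,s)$, then
$F(\theta,s)\in\cN_\Theta(\theta)$ and $G(\theta,s)\in\cN_S(s)$.
\item[(iv)] Under Assumption \ref{as:ode}(a), $\theta_n-\xi(s_n)\to0$, and the
limit set of $(s_n)$ is a union of complete solutions of
$\dot s\in G(\xi(s),s)-\cN_S(s)$. If (b) holds too, the iterates converge to
$(\eta_{\theta^*},r^*(\theta^*,s^*),\theta^*,s^*)$, where $\theta^*=\xi(s^*)$.
\end{enumerate}
\end{mytheorem}

The condition $n\alpha_n^{(3)}\to0$ is compatible with Assumption
\ref{as:steps}. For example, take
\begin{equation}\label{eq:steps}
\alpha_n^{(i)}=(n+2)^{-1}\bigl(\log(n+2)\bigr)^{-1/i},\qquad i=1,2,3.
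\end{equation}

\begin{proof}
Once $\alpha_n^{(3)}\le1$, the iterate $\eta_{n+1}$ is a convex combination of
$\eta_n$ and $g(x_n)$. Hence $|\eta_n|\le C$ and $|d_n|\le C(1+|r_n|)$, with $C$
deterministic.

\medskip\noindent\textbf{Stability.}
Suppose $n\alpha_n^{(3)}\to0$. From
$1+|r_{n+1}|\le(1+C\alpha_n^{(3)})(1+|r_n|)$ we get the deterministic bound
$|r_n|\le n^{o(1)}$. Every increment in Algorithm \ref{algo}, before or after
projection, is therefore at most
\begin{equation}\label{eq:incr}
C\alpha_n^{(3)}(1+|r_n|)^2=O(n^{-2/3}),
\end{equation}
which is square summable. The function $f=d\,\chi^\top r/(1+|r|^2)$ is bounded
and Lipschitz in $(\eta,r,s)$ for bounded $\eta$, because its numerator has
degree at most two in $r$. Let $f_n$ be $f$ at $(\eta_n,r_n,s_n)$, regarded as a
function of the transition, and put $L_n=\log(1+|r_n|^2)$. Since
$\log(1+t)\le t$,
\[
L_{n+1}-L_n\le2\alpha_n^{(3)}f_n(\zeta_n)+C(\alpha_n^{(3)})^2
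=2\alpha_n^{(3)}\E_{\theta_n}f_n+\gamma_n ,
\]
where $\sum\gamma_n$ converges a.s.\ by Lemma \ref{lem:noise}.

By \eqref{eq:pos}, there is an $R$ such that $\E_{\theta_n}f_n\le0$ whenever
$|r_n|\ge R$. During any run of consecutive times with $|r_n|\ge R$, the value
$L_n$ thus rises by at most $\sup_{k\le l}\sum_{j=k}^l\gamma_j<\infty$. Each
maximal run starts at time $0$ or one bounded step away from the ball of radius
$R$. So $(r_n)$ is bounded a.s.

\medskip\noindent\textbf{The noise.}
Now allow any step sizes satisfying Assumption \ref{as:steps}, and work on
$\cB$. Write $z^{(3)}=(\eta,r)$, $z^{(2)}=\theta$ and $z^{(1)}=s$. Let
$Y_n^{(i)}(\zeta_n)$ be the vector that multiplies $\alpha_n^{(i)}$ in Algorithm
\ref{algo}, and put $M_n^{(i)}=Y_n^{(i)}(\zeta_n)-\E_{\theta_n}Y_n^{(i)}$.

The iterates are bounded and have increments $O(\alpha_n^{(3)})$. On bounded
sets, $Y_n^{(i)}$ is a Lipschitz function of them. Lemma \ref{lem:noise},
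applied to the coordinates of $Y_n^{(i)}$ and to
$\langle z_n^{(i)},Y_n^{(i)}\rangle$, shows that
\[
\sum_n\alpha_n^{(i)}M_n^{(i)}\quad\text{and}\quad
\sum_n\alpha_n^{(i)}\langle z_n^{(i)},M_n^{(i)}\rangle,\qquad i=1,2,3,
\]
converge a.s.\ on $\cB$. Fix such a sample path. The rest of the proof is
deterministic. On time scale $i$ we apply Lemma \ref{lem:ode} to
$(z^{(i)},\dots,z^{(1)})$, with $a_n=\alpha_n^{(i)}$ and
$M_n=(M_n^{(i)},0,\dots,0)$. By Assumption \ref{as:steps}, the slower updates
belong to the $o(1)$ term.

\medskip\noindent\textbf{The critic.}
Take $i=3$. Let $K$ be the product of $\Theta\times S$ with a closed ball whose
interior contains the closure of $\{(\eta_n,r_n)\}$. The field is
$(\eta_\theta-\eta,\E_\theta[d\chi],0,0)$. Along a complete solution made of
limit points, $\theta$ and $s$ are constant and $\dot\eta=\eta_\theta-\eta$.
Boundedness on all of $\R$ forces $\eta\equiv\eta_\theta$. Then
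$\dot r=-A(r-r^*)$, so $\frac{d}{dt}|r-r^*|^2\le-2\lambda|r-r^*|^2$, and
boundedness forces $r\equiv r^*$. Thus every limit point has
$(\eta,r)=(\eta_\theta,r^*(\theta,s))$. This proves (i).

\medskip\noindent\textbf{The actor.}
Take $i=2$. By (i) we may use the field $(F,0)$. So each point of the limit set
$\Lambda$ of $(\theta_n,s_n)$ lies on a complete solution $(\theta(t),s)$ in
$\Lambda$, with $s$ constant. This gives the first inclusion in (iii).

Put $\nu=F-\dot\theta\in\cN_\Theta(\theta)$. By \eqref{eq:orth}, almost
everywhere,
\[
|\nabla\eta_\theta-F|^2
=|\nabla\eta_\theta-\nu|^2-2\frac{d}{dt}\eta_{\theta(t)}+|\dot\theta|^2 .
\]
Hence the function
$\Psi=\dist(\nabla\eta_\theta,\cN_\Theta(\theta))^2-|\nabla\eta_\theta-F|^2$
satisfies $\Psi\le2\frac{d}{dt}\eta_{\theta(t)}$. It is lower semicontinuous,
because $\cN_\Theta$ has closed graph, so it attains its minimum on $\Lambda$. A
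positive minimum would make $\eta_{\theta(t)}$ unbounded. So $\Psi\le0$
somewhere on $\Lambda$, and \eqref{eq:bias} gives (ii).

Under Assumption \ref{as:ode}(a), the same complete solutions show that
$\theta=\xi(s)$ on $\Lambda$. The graph of $\xi$ is the compact set on which
$F(\theta,s)\in\cN_\Theta(\theta)$. Thus $\xi$ is continuous, and
$\theta_n-\xi(s_n)\to0$.

\medskip\noindent\textbf{The basis.}
Take $i=1$. If $(\theta_n,s_n)\to(\theta,s)$, then by (i) we may use the field
$G(\theta,\cdot)$. The complete solution is the constant $s$, which finishes
(iii). Under Assumption \ref{as:ode}(a) we may use the field
$G(\xi(\cdot),\cdot)$, which gives the description of the limit set in (iv).
Under (b) this set is $\{s^*\}$, and the other iterates converge by (i) and
continuity. \qed
\end{proof}

\subsection{Recovering the Original Conclusion}

\begin{mycor}\label{cor}
Run ABTD under Assumptions \ref{as:policy}, \ref{as:steps}, \ref{as:basis} and
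\ref{as:ode}, with $n\alpha_n^{(3)}\to0$. Suppose that $s^*$ is interior to $S$,
and that $\varepsilon(\theta^\circ,s^*)=0$ for some local maximizer
$\theta^\circ$ of $\eta_\theta$ on $\Theta$. Then (C1)--(C3) hold with
probability one.
\end{mycor}

\begin{proof}
Theorem \ref{thm}(iv) gives (C1). Part (iii) gives (C3), since
$\cN_S(s^*)=\{0\}$. By \eqref{eq:bias},
$F(\theta^\circ,s^*)=\nabla\eta_{\theta^\circ}\in\cN_\Theta(\theta^\circ)$. Hence
$\theta^\circ=\xi(s^*)=\theta^*$, which is (C2). \qed
\end{proof}

\section{Counterexamples}\label{sec:examples}

All the examples have one basis function and satisfy Assumptions
\ref{as:policy}, \ref{as:steps} and \ref{as:basis}. In the first two we use the
steps \eqref{eq:steps}, so that $\cB$ has probability one.

\subsection{The Actor Can Converge to the Worst Policy}\label{sec:worst}

Let $X=U=\{1,2,3\}$, and let the next state equal the action. Take
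$\Theta=S=[-1,1]$ and, in every state,
\[
\mu_\theta=\Bigl(\frac12,\frac\beta2,\frac{1-\beta}2\Bigr),\qquad
\beta=\frac{2+\cos\theta}{4}.
\]
The reward and the basis are
\[
g=(-1,1,2),\qquad \phi=g+\sigma(s)w,\qquad w=(0,1,-1),\qquad
\sigma(s)=1+\sin^2s .
\]
Then $\eta_\theta=(1-\beta)/2=(2-\cos\theta)/8$, whose unique minimizer on
$\Theta$ is $0$. The vectors $e,g,w$ are linearly independent, and hence so are
$e,\phi,w$.

Under $\E_\theta$ the states $x,y$ are independent with law $\mu_\theta$. So, for
$\eta=\eta_\theta$ and any function $V$ on $X$,
\begin{equation}\label{eq:cov}
\E_\theta\bigl[d\,(V(x)-\kappa V(y))\bigr]
=\Cov\bigl(g-(1+\kappa)r\phi,\,V\bigr).
\end{equation}
Taking $V=\phi$ gives $(1+\kappa)r^*=\Cov(g,\phi)/\Var\phi$. For
$-1\le\sigma\le2$ the product $g\phi$ is nonnegative and equals $1$ in state
$1$, so $\E_\theta[g\phi]\ge1/2$. Also $\E_\theta\phi\le1$ and
$0<\eta_\theta\le3/8$. Thus $r^*>0$.

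Let $w^\perp=w-\phi\Cov(w,\phi)/\Var\phi$, which is not constant. Then
$g-(1+\kappa)r^*\phi=-\sigma w^\perp$. Moreover,
$\E_\theta\phi=(1-2\sigma)\eta_\theta+\sigma/2$. From \eqref{eq:bias}, and from
\eqref{eq:cov} with $V=w$,
\begin{equation}\label{eq:FG}
F=r^*(1-2\sigma)\frac{d\eta_\theta}{d\theta},\qquad
G=-r^*\sigma\sigma'\Var w^\perp .
\end{equation}
So $F$ and $G$ are strictly negative continuous multiples of $\sin\theta$ and
$\sin2s$, respectively. Hence $\theta F\le-c\theta^2$ and $sG\le-cs^2$ on
$\Theta\times S$, for some $c>0$. The normal cone terms can only decrease
$\theta^2$ and $s^2$. Assumption \ref{as:ode} therefore holds with $\xi\equiv0$
and $s^*=0$.

By Theorem \ref{thm}, $\theta_n\to0$ a.s., for both algorithms. The limit is an
interior point and the strict global \emph{minimizer} of the average reward.
This refutes (C2), and with it Theorems 10 and 11 of \cite{DM}.

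The same computation shows that Corollary \ref{cor} is not vacuous. With
$\beta=(2-\cos\theta)/4$ and $\sigma=(\sin s)/4$, formula \eqref{eq:FG} again
gives $\xi\equiv0$ and $s^*=0$. Now $0$ maximizes $\eta_\theta$, and for ABTD
$\varepsilon(0,0)=0$, since $r^*=1$ and $\phi=g=J_0$ there.

\subsection{The Basis Can Rotate Forever}\label{sec:rotate}

Consider ABTD on $X=\mathbb{Z}/4\mathbb{Z}$ with a single action, so that
$\theta_n$ never moves. The chain goes from $x$ to $x$ or $x+1$, each with
probability $1/2$. Let $S\subset\R^2$ be a disc about the origin of radius
greater than $1$, and let $s_0=(1,0)$. Choose a smooth map $q:\R^2\to\R^2$ with
$q(s)=s/|s|$ for $|s|\ge1/2$, and put
\[
g(x)=(-1)^x,\qquad
\phi(x,s)=g(x)+\bigl\langle q(s),(\cos\tfrac{\pi x}2,\sin\tfrac{\pi x}2)
\bigr\rangle .
\]
The second summand is orthogonal to $g$ and $e$, so $\phi(\cdot,s)$ is never
constant. The map $q$ and its first two derivatives are bounded. Thus Assumption
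\ref{as:basis} holds.

For $|s|\ge1$, let $\omega$ be the polar angle of $s$, and let $s^\perp$ be $s$
rotated by $\pi/2$. With $a(x)=\cos(\frac{\pi x}2-\omega)$ and
$b(x)=\sin(\frac{\pi x}2-\omega)$, we have
\[
\phi=g+a,\qquad \nabla_s\phi=b\,s^\perp/|s|^2 .
\]
Before projection, each basis increment is orthogonal to $s_n$. Hence
$|s_n|\ge1$ for all $n$.

The stationary law is uniform and $\eta_\theta=0$. The functions $g,a,b$ are
orthogonal, with mean squares $1,\frac12,\frac12$. Since $Pg=0$ and
$Pa=(a-b)/2$, at $\eta=0$ we get
\[
\E_\theta[d|x]=(1-r)g-\tfrac r2(a+b),\qquad
\E_\theta[d\phi]=1-\tfrac54r,\qquad \E_\theta[d\,b(x)]=-\tfrac r4 .
\]
Therefore
\[
r^*=\frac45,\qquad G=-\frac4{25}\,\frac{s^\perp}{|s|^2}.
\]
Every element of $\cN_S(s)$ is a multiple of $s$, so $G\notin\cN_S(s)$. By
Theorem \ref{thm}(iii), the iterates a.s.\ fail to converge. By part (i), none
of their limit points solves the basis equation. This refutes (C1) and (C3).

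The bound \eqref{eq:incr} is deterministic and does not depend on $S$. By
orthogonality, $|s_n|^2\le C+C\sum_{k\ge1}k^{-4/3}$. So for a large enough
constraint set the projection never acts, and its definition is irrelevant.

One can also use $\omega\in[-1,1]$ itself as the basis parameter, with $\Theta$
a single point. Then $G\equiv-4/25$ and Assumption \ref{as:ode} holds with
$s^*=-1$. The iterates converge, but (C3) fails. The interior hypothesis of
Corollary \ref{cor} excludes this case.

\subsection{The Critic Can Diverge}\label{sec:diverge}

Consider ABTD with a single action and independent uniform states in
$X=\{-1,1\}$. Let $g=0$ and $\eta_0=0$, so that $\eta_n\equiv0$. Put
\[
\phi(x,s)=x+2\sqrt2\sin s,\qquad S=[-\ell,\ell],\qquad \ell=7\pi/4 .
\]
Then $\phi(x,\ell x)=-x$ and $\partial_s\phi(x,\ell x)=2$. Start from $x_0=1$,
$s_0=\ell$ and $r_0>0$. Keep $\alpha_n^{(1)}$ and $\alpha_n^{(2)}$ as in
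\eqref{eq:steps}, but take $\alpha_n^{(3)}=1/(n+2)$.

Suppose $s_n=\ell x_n$. If $x_{n+1}=x_n$, then $d_n=0$ and nothing moves.
Otherwise $d_n=-2x_nr_n$, and
\[
r_{n+1}=(1+2\alpha_n^{(3)})r_n,\qquad
s_{n+1}=H_S\bigl((\ell-4\alpha_n^{(1)}r_n^2)x_n\bigr).
\]
In both cases $s_{n+1}=\ell x_{n+1}$, provided $2\alpha_n^{(1)}r_n^2\ge\ell$.

Let $I_k$ be the indicator of $x_{k+1}\ne x_k$, and put
$R_n=\prod_{k<n}(1+2\alpha_k^{(3)}I_k)$. The $I_k$ are independent fair bits, so
$\sum\alpha_k^{(3)}(2I_k-1)$ converges and $\log R_n=\log n+O(1)$ a.s. Hence
$W=\inf_n\alpha_n^{(1)}R_n^2$ is a.s.\ positive, and it does not depend on
$r_0$. On the event $2r_0^2W\ge\ell$, induction gives $r_n=r_0R_n\to\infty$. The
probability of this event tends to $1$ as $r_0\to\infty$.

Thus the stability condition $\alpha_n^{(3)}=o(1/n)$ in Theorem \ref{thm} cannot
be relaxed to $\alpha_n^{(3)}=O(1/n)$.

\section{Discussion}\label{sec:discussion}

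The examples locate three gaps in the argument of \cite{DM}. The actor follows
$F$, which can point against the gradient of the average reward. The basis field
need not have an attracting equilibrium, even when every faster iterate
converges. Finally, a critic that is stable for each fixed basis can be unstable
for a moving one, because a large critic makes the basis move quickly and
destroys the separation of time scales.

Whenever the critic is bounded, the original hypotheses still ensure that it
tracks its equilibrium, that some limit point of the actor is stationary up to
the approximation error, and that any limit solves the constrained mean
equations. Corollary \ref{cor} gives sufficient conditions for the full original
conclusion. They are restrictive, and we do not claim that they are necessary.
For ABBE we have $G=-\frac12\nabla_s\E_\theta[d^2]$, with $\eta$, $r$ and
$\theta$ held fixed, so Theorem \ref{thm}(iii) gives first-order stationarity of
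the squared error; we do not claim local minimality. We have not studied the
projected Bellman error algorithm, for which \cite{DM} states no theorem.

\end{document}
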